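# Enumerating the minimally unsatisfiable subsets of 2-CNFs by weight

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kullmann and Clewer showed that those minimally unsatisfiable subsets (MUSs) of a 2-CNF which contain a unit-clause can be enumerated in incremental polynomial time. We strengthen this in two directions. First, for arbitrary nonnegative integer clause weights, *all* MUSs of a 2-CNF can be enumerated *in order of nondecreasing weight* in incremental polynomial time. In particular, the $m$ smallest MUSs can be found in time polynomial in $m$ and the input size. This algorithm stores its earlier outputs, and its exponent is a large constant. Second, the MUSs containing a unit-clause can be enumerated with linear delay and linear space, in the lexicographic order used by Kullmann and Clewer. This answers one of their questions.

## 1 Introduction

Each MUS of a CNF is one explanation of its unsatisfiability. There can be exponentially many, so one wants to see the smallest or cheapest explanations first.

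For Horn CNFs, the MUSs can be enumerated with polynomial delay [11], though not by size. For 2-CNFs, Buresh-Oppenheim and Mitchell [3] compute one smallest MUS in polynomial time. Kullmann and Clewer [8, Theorems 7.4, 7.8] enumerate the MUSs containing a unit-clause. After $m$ outputs they need time $O((m+1)\,n\ell)$ for the next one, where $n$ is the number of variables and $\ell$ the formula size. They ask for polynomial delay, and leave the enumeration of arbitrary MUSs open. Another measure of simplicity is the deficiency, but deciding whether a 2-CNF has an MUS of deficiency one is NP-complete [7].

The usual way from one best solution to the $m$ best is the method of Yen [13] and Lawler [9], which optimises over the solutions containing prescribed elements. It does not apply directly here. Even deciding whether one prescribed binary clause lies in some MUS is NP-complete, since this includes deciding whether an arc lies on a simple $s$-$t$-path [5].

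We keep Yen's idea of building each solution from parts of earlier ones. Our main structural result is that every MUS can be computed from the list of the lighter MUSs and logarithmically many bits of advice. The proof uses the classification of minimally unsatisfiable 2-CNFs (2-MUs) by Abbasizanjani and Kullmann [1].

Our results are as follows.

1. Section 4 proves the structural result (Theorem 4.9).
2. Section 5 derives the main result: all MUSs of a 2-CNF with nonnegative weights can be enumerated by nondecreasing weight in incremental polynomial time (Theorem 5.1). The order can thus be by number of clauses, of literal occurrences, or of variables (Corollary 5.2).
3. Section 6 reduces the delay for MUSs with a unit-clause to $O(\ell)$, keeping the order and the linear space of [8] (Theorem 6.1).

## 2 Preliminaries

### 2.1 Clause-sets

The input $F$ is a set of clauses of length one or two. (An empty clause would only add the MUS $\{\bot\}$.) We write $n(F)$, $c(F)$ and $\ell(F)$ for the numbers of variables, clauses and literal occurrences. The deficiency is $c(F)-n(F)$, and $\mathrm{lit}(F)$ consists of both literals of every variable of $F$.

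In a minimally unsatisfiable clause-set every variable occurs in both signs. So if a variable occurs in just two clauses of a clause-set, then each of its MUSs contains both or neither.

Clause weights $w(C)\in\mathbb N_0$ are given in binary and extended additively. We replace the weight of the $j$-th clause $C$ by $2^{c(F)}w(C)+2^{j-1}$. This only breaks ties. Hence **all weights are positive, and different subsets of $F$ have different weights**.

### 2.2 Digraphs with complementation

The implication digraph $\mathrm{idg}(F)$ has the arcs $(\overline x,y)$ and $(\overline y,x)$ for each clause $\{x,y\}$, where $x=y$ is allowed. $F$ is unsatisfiable iff some strongly connected component contains a *clash*, that is, two complementary literals [2].

The contraposition of a subdigraph $X$ is written $\overline X$. In operations on clause-sets, and as an argument of $w$, a subdigraph stands for the set of its clauses. A weakly connected clashfree subdigraph is determined by its clauses and one of its vertices.

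Paths do not repeat vertices, and $P;P'$ denotes concatenation. A path is *regular* if it is clashfree. It is *nearly regular* if its first clash arises at its last vertex.

An **ear** of a clause-set $M$ is a path of positive length with both ends in $\mathrm{lit}(M)$, whose inner vertices are clashfree and lie outside $\mathrm{lit}(M)$. Semantically, an ear acts as one implication between its ends.

The following is standard; compare [6].

**Lemma 2.1.** *A lightest regular path from $u$ to $v$, avoiding a given set of variables, can be found in polynomial time.*

*Proof.* Delete the forbidden variables with their clauses, and assume that $u,v$ have different variables. Form a graph on the literals other than $u$ and $\overline v$. Its edges are the binary clauses, with their weights, and the pairs $\{y,\overline y\}$, with weight $0$. Each regular path from $u$ to $v$ extends by weight-$0$ edges to a perfect matching. Conversely, each perfect matching contains the clauses of such a path, as one sees by starting at $\overline u$. Now apply [4]. ∎

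## 3 Review of the classification of 2-MU

### 3.1 The ring structure

We use the classification in the following form.

**Theorem 3.1** ([1, Sections 6, 9]). *Let $M\ne\{\bot\}$ be a 2-MU of deficiency $k$. For $i\in\mathbb Z_{2k}$ there are paths $S_i$ from $a_i$ to $b_i$, possibly of length zero, and paths $L_i$ from $b_i$ to $a_{i+1}$, of positive length, such that:*

- *$K=S_0;L_0;\dots;S_{2k-1};L_{2k-1}$ is a cycle, and $M$ is the set of its clauses;*
- *$S_{i+k}=\overline{S_i}$, and $K$ has no clashes other than those between $S_i$ and $S_{i+k}$.*

For $k=1$ these are Families I–IV of [8]. For $k\ge2$ the theorem says that $M$ arises from $v_1\leftrightarrow\dots\leftrightarrow v_k\leftrightarrow\neg v_1$ by splitting vertices and subdividing arcs.

We call the $S_i$ **joints** and the $L_i$ **links**. The *backward link* $L'_i:=\overline{L_{i+k}}$ leads from $b_{i+1}$ to $a_i$. The **blossoms** of $M$ are the paths
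$$B_i:=L_i;S_{i+1};\dots;S_{i+k-1};L_{i+k-1}$$
from $b_i$ to $\overline{b_i}$. We may shift the indices. We may also reverse their direction, by replacing $K$ with $\overline K$.

For $k\ge2$ we have the clashfree cycles $C_i:=S_i;L_i;S_{i+1};L'_i$, with $\overline{C_i}=C_{i+k}$. Any $k$ consecutive ones contain all clauses of $M$. An **interval** $[s,t]:=C_s\cup\dots\cup C_t$ consists of at most $k-1$ cycles, and is clashfree and strongly connected. Its two **strands** are the forward strand $L_s;S_{s+1};\dots;L_t$ and the backward strand $L'_t;S_t;\dots;L'_s$.

The digraph $\mathrm{idg}(M)$ has only polynomially many paths. Indeed, the only branching vertices are the $b_i$, and a path which turns back cannot reach a further one.

### 3.2 Cuts and ears

For an arc $f$ of $L_i$, let $T_f$ consist of:

- the vertices of $S_j$ for $i-k<j\le i$, and of $L_j,L'_j$ for $i-k<j<i$;
- the vertices of $L_i$ before $f$, and the complements of those after $f$.

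This set is clashfree and covers all variables of $M$ except the inner variables of $L'_i$. For $k\ge2$ it contains $[i-k+1,i-1]$. For a nonempty set $\Delta$ of arcs of $L_i$, put $T_\Delta:=\bigcap_{f\in\Delta}T_f$.

**Lemma 3.2.**

(a) *Set $T_f$ true, a nonempty proper initial part of $L'_i$ false, and the rest of $L'_i$ true. This satisfies $M\setminus f$.*

(b) *$M\setminus\Delta$ implies all literals of $T_\Delta$.*

(c) *Let $N$ be a 2-MU with $a_i,b_i\in\mathrm{lit}(N)$. If the variables of $S_i$ have altogether at most one occurrence in $N\setminus M$, then $S_i\subseteq N$.*

*Proof.* Part (a) follows by inspection. For (b), the path $\overline{B_{i+k}}$ leads from $\overline{a_i}$ to $a_i$, and all of $T_\Delta$ is reachable from $a_i$, in both cases without using $\Delta$.

For (c), every vertex of $\mathrm{idg}(N)$ has an incoming and an outgoing arc. If no arc of $N\setminus M$ leaves $S_i$, follow $S_i$ forwards from $a_i$. Otherwise none enters $S_i$, and we follow it backwards from $b_i$. ∎

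**Lemma 3.3.** *If $E$ is an ear of some $M'\subseteq M$, then every MUS of $M'\cup E$ contains a blossom of $M$.*

*Proof.* Rename the inner variables of $E$ so that they do not occur in $M$. The first vertex $t$ of $E$ lies on some $S_j$, or is an inner vertex of $L_j$ or $L'_{j-1}$.

Let $f$ be an arc of $L_i$, where $j-k\le i<j$. Then $t\in\overline{T_f}$, or $\mathrm{var}(t)$ is an inner variable of $L'_i$. In both cases Lemma 3.2(a) gives a model of $M\setminus f$ with $t$ false. Setting the inner vertices of $E$ false satisfies $E$ too. So every MUS contains $L_{j-k},\dots,L_{j-1}$. By Lemma 3.2(c) it also contains the joints between them. ∎

## 4 Recovering an MUS from the lighter ones

Fix an MUS $M$ of $F$, with the notation of Section 3. Let $\mathcal N$ be the list of all MUSs of $F$ lighter than $M$. A path is **old** if it has length zero or its clauses lie in one member of $\mathcal N$. Otherwise it is **new**.

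**Definition 4.1.** An object is **recoverable** if a polynomial-time algorithm computes it from $F$, $w$, $\mathcal N$ and $O(\log(\ell(F)+|\mathcal N|))$ bits of advice. The algorithm and the constants must not depend on $F$, $w$ or $M$.

Literals, arcs and old paths are recoverable. So is everything computed in polynomial time from a bounded number of recoverable objects, where "bounded" always refers to an absolute constant. If $M$ is recoverable, then so are all its paths and intervals.

### 4.1 Blossoms

**Lemma 4.2.** *If a blossom of $M$ is recoverable, then so is $M$.*

*Proof.* Let the blossom be $B_k$. Its contraposition $O=L'_{k-1};S_{k-1};\dots;L'_0$ leads from $\overline{a_0}$ to $a_0$. We have $M=O\cup Q$ for the nearly regular path $Q:=S_0;B_0$. We may assume that $Q$ is new.

Let $Q_0$ be the shortest new initial segment of $Q$. If its last arc lies on a joint $S_i$ with $i\ge1$, prolong it along $S_i$ and by the first arc of $L_i$. Since $S_i$ is part of $O$, the path $Q_0$ is recoverable. Assume $Q_0\ne Q$, and let $z$ be its last vertex. Its last arc lies on some $L_i$, or on $S_0$, in which case we put $i:=0$.

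Let $O_j$ be the final segment of $O$ starting at $a_j$. Obtain $H$ from $\mathrm{idg}(F)$ by deleting the vertices of $O_i$, the vertices of $Q_0-z$, and the complements of the inner vertices of $O$. Give the clauses of $O$ length $0$, and all others their weight.

- If $z\notin S_0$, take a shortest path in $H$ from $z$ to $\overline{b_0}$.
- If $z\in S_0$, take a shortest path $P_1$ from $z$ to $b_0$ avoiding the variables of $Q_0-z$ and the inner variables of $O$. Take a shortest path $P_2$ in $H$ from $b_0$ to $\overline{b_0}$. Then choose a path from $z$ to $\overline z$ within $P_1\cup P_2\cup\overline{P_1}\subseteq H$.

Append the resulting path to $Q_0$ and stop at the first clash, obtaining $Q'$. The clause-set $U:=O\cup Q'$ is recoverable and unsatisfiable. The remaining parts of $Q$ were candidates for the shortest paths, so $w(U)\le w(M)$.

Suppose $U\ne M$. Then $U$ has an MUS $N$ lighter than $M$. The vertices of $O$ and $Q'$, omitting the first vertex of $O$ and the last of $Q'$, form a clashfree set. Let $f$ be an arc of $Q_0$ on some $L_j$, or on $S_0$ with $j:=0$. Set the vertices of $O_j$ and those of $Q_0$ before $f$ true, and the rest of this clashfree set false. After $f$, the path $Q'$ avoids $O_j$, so $U\setminus f$ is satisfied.

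Hence $N$ contains all these arcs, and by Lemma 3.2(c) also $S_1,\dots,S_i$. So $Q_0$ is old, a contradiction. Therefore $U=M$. ∎

From now on we may assume that no blossom of $M$ is old. Lemma 3.3 then gives:

> (∗) If $E$ is an ear of some $M'\subseteq M$, then every subset of $M'\cup E$ lighter than $M$ is satisfiable.

### 4.2 Links and joints

**Lemma 4.3.** *Every link is recoverable. If $k=2$, then so is every joint.*

*Proof.* Let $A,Z$ be the links $L_0,L_k$, in either order, and let $Z^\circ$ be the set of inner variables of $Z$.

*Step 1.* Let $P$ be a regular subpath of $A$, and let $R$ be a lighter regular path with the same ends. Cut $R$ at its vertices with variables in $\mathrm{var}(M)\setminus Z^\circ$. For a piece $E$, let $\Delta(E)$ be the set of arcs $f$ of $A$ such that $E$ leads from $T_f$ to $\overline{T_f}$.

Every arc of $P$ lies in some $\Delta(E)$. As $w(R)<w(P)$, some piece satisfies $w(E)<w(\Delta(E))$. Then $(M\setminus\Delta(E))\cup E$ is lighter than $M$, and it is unsatisfiable by Lemma 3.2(b). By (∗), $E$ passes through $Z^\circ$.

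Consequently $A$ without its last arc is the lightest regular path between its ends which avoids $Z^\circ$. By Lemma 2.1, if one of $A,Z$ is recoverable, then so is the other.

*Step 2.* It remains to recover $A$ when $w(A)\le w(Z)$ and $Z$ is new. Choose an arc $g$ of $Z$ such that the part of $Z$ ending with $g$ and the part starting with $g$ both weigh at least $w(Z)/2$. Let $\Gamma$ be a minimal new subpath of $Z$ containing $g$. It is an old path plus one arc, and so is recoverable.

Split $A$ into a single arc and two paths of weight at most $w(A)/2$. We claim that each of these two paths is the lightest regular path between its ends avoiding the inner variables of $\Gamma$. This makes $A$ recoverable.

Otherwise Step 1 gives $E$ and $\Delta:=\Delta(E)$ with $w(E)<w(Z)/2$. Cut $E$ at its vertices in $\mathrm{lit}(M)$ into ears of $M$. By Lemma 3.2(a) there is a model $\varphi$ of $M\setminus g$ with $T_g$ true and $T_\Delta$ false. The first ear starts with a false literal, and the last one ends with a true literal. So an ear whose implication is violated by $\varphi$ leads from $T_g$ to $\overline{T_g}$ and has both end variables in $Z^\circ$. There are three possibilities for such an ear.

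- It leads from $y$ to $\overline{y'}$, with $y,y'$ on $Z$ before $g$. By Lemma 3.2(b), replacing the part of $Z$ starting with $g$ by this ear leaves $M$ unsatisfiable. The result is lighter than $M$, contradicting (∗).
- It leads from $\overline y$ to $y'$, with $y,y'$ on $Z$ after $g$. This contradicts (∗) in the same way, using the part ending with $g$.
- It leads forwards along $Z$ or along $\overline Z$. Then its implication already follows from $Z$, and we discard it.

Let $U$ consist of $M\setminus\Delta$ and the remaining ears. It is unsatisfiable and lighter than $M$, while $\varphi$ extends to a model of $U\setminus g$. So every MUS of $U$ contains $g$. The inner variables of $\Gamma$ occur only twice in $U$, so every MUS of $U$ contains $\Gamma$. But $\Gamma$ is new, a contradiction.

*Joints for $k=2$.* Let $A,Z$ be $S_0,S_1$, in either order, and let $Z^\circ$ consist of all variables of $Z$. Require all paths $R$ also to avoid the inner variables of the four links, which are already recovered. For an arc $f$ of a joint, let $T_f$ consist of the vertices of this joint before $f$ and the complements of those after $f$.

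Steps 1 and 2 used two properties of the sets $T_f$, and both still hold. First, $M\setminus\Delta$ implies $T_\Delta$, because the blossoms avoiding a joint force its first vertex true and its last vertex false. Second, for $f$ on $A$ and $g$ on $Z$, setting $T_g$ true and $T_f$ false extends to a model of $M\setminus g$, because every link then starts with a false or ends with a true literal. So both steps apply unchanged. ∎

For $k=1$ the links are blossoms, and so $M$ is recoverable. From now on let $k\ge2$.

**Lemma 4.4.** *Every joint is recoverable. Hence every cycle $C_i$ is recoverable.*

*Proof.* Let $k\ge3$. We may assume $S_0=\Gamma;P;\Gamma'$, where $\Gamma$ and $\Gamma'$ are the shortest new initial and final segments, and $P$ has positive length. Otherwise $S_0$ is a union of at most two old paths and two arcs.

Let $P$ lead from $p$ to $q$. We claim that it is the lightest regular path from $p$ to $q$ avoiding the variables of $\Gamma-p$ and $\Gamma'-q$ and the inner variables of the four links at $S_0$.

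Suppose $R$ is lighter. Put $W:=[1,k-2]$, and cut $R$ at its vertices in $\mathrm{lit}(W)$. Select pieces as follows.

- If there is no cut vertex, select $R$.
- If the first and last cut vertex lie both in $W$ or both in $\overline W$, select the first and the last piece.
- Otherwise select the first piece, and one piece leading from the side ($W$ or $\overline W$) of the first cut vertex to the other side.

The clause-set $M\setminus P$ implies $p$ and $\overline q$. Adding the selected pieces gives a path from $p$ to $q$ or to $\overline p$. The union is thus unsatisfiable, and has an MUS $N$ lighter than $M$.

$N$ contains all or none of $\Gamma$, and hence none, as $\Gamma$ is new. The same holds for $\Gamma'$. So the variables of $a_0,b_0,p,q$ do not occur in $N$. It follows that $N$ omits the four links and the pieces at $p$ and $q$. What remains is $W$ with at most one ear, which is satisfiable. This is a contradiction. ∎

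### 4.3 Intervals

Trying all advice strings in Lemma 4.4 yields a polynomial-size list $\mathcal C$ of cycles of $\mathrm{idg}(F)$ which includes all $C_i$. We search through chains of these cycles. Dynamic programming over such chains is familiar from two-terminal connection problems [10]. Here the clashfreeness test can make the search miss the right chain, and we shall use such failures.

**Lemma 4.5.** *Let $[s,t]$ be an interval, and $V$ a recoverable set of variables not occurring in it. Let $O$ be empty, or a recoverable path of $\mathrm{idg}(M)$ which meets $C_s$ and for which $O\cup[s,t]$ is clashfree. Then at least one of the following holds.*

1. *$O\cup[s,t]$ is recoverable.*
2. *For some $u$ with $s+2\le u\le t$ there is a strongly connected subdigraph $Y\supseteq C_s\cup C_u$ of $\mathrm{idg}(F)$ avoiding $V$, such that $O\cup Y$ is clashfree and $w(O\cup Y)<w(O\cup[s,u])$.*

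*In Case 2, $M\cup Y$ has an MUS lighter than $M$.*

*Proof.* Remove the cycles meeting $V$ from $\mathcal C$, and put $Y_0(C_s):=C_s$. For $C\in\mathcal C$ consider all digraphs $Y_j(C')\cup C$ such that $C'$ meets $C$ and the union with $O$ is clashfree. Let $Y_{j+1}(C)$ be one of them whose union with $O$ is lightest, if there is any.

If $O\cup Y_j(C_{s+j})=O\cup[s,s+j]$ for all $j\le t-s$, then Case 1 holds. At the first $j$ where this fails, $O\cup[s,s+j]$ was a candidate, so the chosen digraph is lighter. This is Case 2.

In Case 2, replace $O\cup[s,u]$ in $M$ by $O\cup Y$. The result is lighter than $M$. It is unsatisfiable, because $Y$ and $C_u,\dots,C_{s+k}$ strongly connect $C_s$ with $\overline{C_s}$. ∎

**Lemma 4.6.** *If one strand of an interval is recoverable, then so is the interval.*

*Proof.* By symmetry let the interval be $[0,z]$, with recoverable backward strand $O$. Choose $\mu$ such that $L_0\cup\dots\cup L_{\mu-1}$ and $L_{\mu+1}\cup\dots\cup L_z$ each have at most half the weight of $L_0\cup\dots\cup L_z$. Contraposition exchanges the roles of these two halves, so it suffices to recover $O\cup[0,\mu]$.

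Apply Lemma 4.5 with $V=\emptyset$, and assume Case 2, with $2\le u\le\mu$. Put
$$D:=L_1\cup\dots\cup L_{u-1},\qquad W:=[u,k],\qquad M':=M\setminus D.$$
Then $M'$ consists of $W$ and the part of $O$ leading from $W$ to $\overline W=[u-k,0]$.

The digraph $Y$ contains an ear $R$ of $W$ from $\overline W$ to $W$. This ear uses no arc of $C_0$ or $C_u$, so $w(R\setminus O)<w(D)$. Hence $M'\cup R$ has an MUS $N$ lighter than $M$. By (∗), $R$ is not an ear of $M'$. Since $O\cup Y$ is clashfree, some inner vertex $o$ of $R$ lies on $O$, within $[1,u-1]$.

Suppose first that $R$ ends in $[z+1,k]$. Put $W^*:=[z+1-k,u-1]$. The final part of $R$ leads from $o\in W^*$ to $\overline{W^*}$, and its vertices in $\mathrm{lit}(M)$ all belong to $\mathrm{lit}(W^*)$. So it contains an ear $E$ of $M$ from $W^*$ to $\overline{W^*}$.

Replace $L_u,\dots,L_z$ in $M$ by $E$. The result is unsatisfiable, because $O$ leads back from $\overline{W^*}$ to $W^*$. It is lighter than $M$, because
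$$w(E\setminus O)<w(D)\le w(L_u\cup\dots\cup L_z).$$
This contradicts (∗).

Thus $R$ ends in $[u,z]$. For an arc $f$ of $L_i$ with $z<i<k$ we have $[0,z]\subseteq T_f$. Take a model from Lemma 3.2(a), and reset the inner vertices of $R$ to true. This changes no variable of $M'$, since those inner vertices which belong to $\mathrm{lit}(M')$ lie on $O$. We obtain a model of $(M'\cup R)\setminus f$.

By this and Lemma 3.2(c), $N$ contains the path $L_{z+1};S_{z+2};\dots;L_{k-1}$, which is therefore old. Followed by $S_k$ and $\overline O$, it forms the blossom $B_{z+1}$. So this blossom is recoverable, and Lemma 4.2 applies. ∎

An ear of an interval $W$ is **rising** if it leads from $\overline W$ to $W$, and **falling** if it leads from $W$ to $\overline W$. Its **feet** are the vertices of $W$ which are its ends or their complements. A rising ear says that one of its feet is true, and a falling ear says that one of its feet is false.

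**Lemma 4.7.** *Let $E^+$ be a rising and $E^-$ a falling ear of an interval $W$, without a common inner variable. If $W\cup E^+\cup E^-$ is lighter than $M$, then a recoverable subinterval of $W$ contains all their feet.*

*Proof.* The union is unsatisfiable; let $N$ be an MUS of it. Mark the at most eight cycles of $W$ which contain a foot. Consider a maximal run $[s,t]$ of unmarked cycles between marked ones. Some foot of $E^+$ and some foot of $E^-$ lie on different sides of this run.

Suppose $N$ misses an arc of the strand of $[s,t]$ leading from the former side to the latter. Set the former side true, together with everything reachable from it in $W$ by arcs of $N$. Set the rest of $W$ false. Every path across the run uses the whole strand, so the latter side is false. This assignment extends over both ears and satisfies $N$, which is impossible.

So this strand is old, and Lemma 4.6 recovers $[s,t]$. There are at most three such runs, and the marked cycles are recoverable. ∎

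**Lemma 4.8.** *Every interval $I$ with $w(I)\le w(M)/5$ is recoverable.*

*Proof.* Let $I=[0,z]$. Let $g$ be least with $w(C_0\cup\dots\cup C_g)>3w(M)/5$, so that $z<g\le k-1$. Put
$$W_1:=[0,g-1],\qquad W_2:=[\min(g+2-k,0),\,z].$$
Both intervals contain $I$. Both weigh at most $3w(M)/5$; for $W_2$ this holds because its clauses outside $I$ do not occur in $C_0\cup\dots\cup C_g$. Together with $C_g$ and $C_{g+1}$, they cover all variables of $M$.

We collect a recoverable set $V$ of forbidden variables.

- Let $\Gamma=L_g;S_{g+1};\dots;L_h$ be the shortest new path of this form. It exists, with $h<g+k$, since no blossom is old. By Lemmas 4.4 and 4.6, the union of $C_g,\dots,C_h$ and $C_{g+1}$ is recoverable. Put its variables into $V$.
- Call an ear *small* if it weighs less than $w(M)/5$. For $i=1,2$, if $W_i$ has an old small rising ear, fix one, $E_i$, and put its inner variables into $V$.
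- If $E_i$ exists, consider the small falling ears of $W_i$ which share no inner variable with it. If there are any, apply Lemma 4.7 to one with a leftmost foot and to one with a rightmost foot. The two resulting intervals both contain the feet of $E_i$. So their union is a recoverable interval $H_i$ containing the feet of all these ears. Put the variables of $H_i$ into $V$.

The inner variables of $E_i$ do not occur in $I$. So the cycles of $I$ meeting $V$ belong to, or are adjacent to, the boundedly many runs of cycles just recovered, up to contraposition. Their union is therefore recoverable. The other cycles of $I$ form boundedly many intervals.

Apply Lemma 4.5 to each of these intervals, with $O$ empty. It suffices to exclude Case 2. There we would have a clashfree strongly connected $Y$ which meets $I$, avoids $V$, and weighs less than $w(M)/5$.

Suppose $Y$ meets $\overline{W_i}$. Then $W_i\cup Y$ is unsatisfiable, and has an MUS $N$ lighter than $M$. The arcs of $Y$ belonging to $N$ include a rising ear of $W_i$. Otherwise we could satisfy $N$ by setting $W_i$ false, and setting a vertex of $Y$ outside $\mathrm{lit}(W_i)$ true exactly if these arcs reach it from $\overline{W_i}$. This rising ear is old and small, so $E_i$ exists.

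Now $Y$ also contains a small falling ear of $W_i$. As $Y$ avoids $V$, this ear shares no inner variable with $E_i$. So its feet lie in $H_i$, contradicting that $Y$ avoids $V$.

Thus $Y$ meets neither $\overline{W_1}$ nor $\overline{W_2}$. Its vertices in $\mathrm{lit}(M)$ then lie in $W_1\cup W_2$. Since $Y$ avoids $V$, they lie in cycles $C_j$ with $h-k<j<g$. So they belong to $T_f$ for every arc $f$ of $L_g,\dots,L_h$. Each model from Lemma 3.2(a) therefore extends to $(M\cup Y)\setminus f$, by setting all of $Y$ true.

By this and Lemma 3.2(c), every MUS of $M\cup Y$ contains $\Gamma$. One of these MUSs is lighter than $M$, by Lemma 4.5. But $\Gamma$ is new, a contradiction. ∎

**Theorem 4.9.** *Every MUS of a weighted 2-CNF is recoverable.*

*Proof.* The case $k=1$ was settled after Lemma 4.3. For $k\ge2$, divide $C_0,\dots,C_{k-1}$ greedily into groups. Each group is a longest possible run of weight at most $w(M)/5$, or a single cycle heavier than that. Two consecutive groups together weigh more than $w(M)/5$, and each clause occurs in at most two of the cycles. So there are at most 20 groups. Each is recoverable by Lemma 4.4 or Lemma 4.8. ∎

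## 5 Enumeration of all MUSs by weight

**Theorem 5.1.** *For a 2-CNF $F$ with clause weights in $\mathbb N_0$, all MUSs can be enumerated without repetition in order of nondecreasing weight, in incremental polynomial time. That is, after $m$ outputs, the next MUS is found, or its absence established, in time polynomial in $m$ and the input size.*

*Proof.* Let $\mathcal A$ be the algorithm of Theorem 4.9, stopped whenever it exceeds its time bound. Start with the empty list $\mathcal N$, and repeat the following.

1. Run $\mathcal A$ on $F,w,\mathcal N$ with every advice string of the permitted length.
2. Keep those results which are MUSs of $F$ and do not belong to $\mathcal N$.
3. If there is none, stop. Otherwise output the lightest one and append it to $\mathcal N$.

There are $(\ell(F)+m)^{O(1)}$ advice strings, and each result is checked by polynomially many 2-SAT tests. By induction, $\mathcal N$ consists of the $m$ lightest MUSs. If a next one exists, then by Theorem 4.9 it is among the results, and so it is chosen. ∎

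**Corollary 5.2.** *The MUSs $M$ of a 2-CNF can be enumerated in incremental polynomial time by nondecreasing $c(M)$, by nondecreasing $\ell(M)$, or by nondecreasing $n(M)$. Those within a given bound on one of these measures can be listed in time polynomial in the input size and their number.*

*Proof.* For $c$ and $\ell$ take $w(C)=1$ and $w(C)=|C|$, respectively.

For $n$, replace the literals $v$ and $\overline v$ by fresh variables $v^+$ and $v^-$, and add the clause $\{\overline{v^+},\overline{v^-}\}$. The added clauses get weight $1$, and all others weight $0$. An MUS of the new formula contains the clause added for $v$ exactly when one of its other clauses stems from a clause with variable $v$. So the MUSs of the two formulas correspond bijectively, and the weight is $n(M)$.

For the last assertion, stop at the first MUS exceeding the bound. ∎

Unless P = NP, the corollary fails for the deficiency $c(M)-n(M)$, already at the first output [7].

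## 6 Enumeration of MUSs with a unit-clause

Let $\{x\}\in F$ and $G:=\mathrm{idg}(F)$, and fix a linear order $<$ on the literals. Consider a nearly regular path $P=(p_0,\dots,p_r)$ with $p_0=x$ and $p_r=\overline{p_b}$. Its *sibling* arises by contraposing the part from $p_b$ on.

By [8, Theorem 6.4], the MUSs containing $\{x\}$ are exactly the sets $\{\{x\}\}\cup P$, and only siblings give the same MUS. Call $P$ **leading** if $p_{b+1}\le\overline{p_{r-1}}$, that is, if it is lexicographically not larger than its sibling. The *pathlex order* of [8] is the lexicographic order of the leading paths. An MUS with two unit-clauses is listed under the smaller one.

We now compute the successor of a leading path directly, without visiting the other paths. The resulting bound matches the classical one for listing paths in digraphs [12].

**Theorem 6.1.** *The MUSs of a 2-CNF $F$ containing a given unit-clause can be enumerated in pathlex order with delay and space $O(\ell(F))$. The same holds for the MUSs containing at least one unit-clause.*

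*Proof.* Sort all adjacency lists, in linear time. Let $P$ be the current leading path. For $i<r$, let $Z_i$ be the set of out-neighbours of $p_i$ larger than $p_{i+1}$, and put $Z_{\le i}:=Z_0\cup\dots\cup Z_i$. Let $G_i$ be $G$ without the variables of $p_0,\dots,p_i$.

Call level $i$ *good* if some leading path starts with $p_0,\dots,p_i$ and continues into $Z_i$. The successor of $P$ is the least such path at the largest good level.

*Searching one level.* Let $H_i$ consist of $G_i$, the source $p_i$, and the sinks $\overline{p_0},\dots,\overline{p_i}$. It has the arcs of $G$ between these vertices, subject to three rules:

- no arc enters the source or leaves a sink;
- arcs leaving the source end in $Z_i$;
- arcs entering $\overline{p_j}$ start in $\overline{Z_j}$.

Call a nearly regular path *admissible* if it starts with $p_0,\dots,p_i$ and continues in $H_i$. Every leading path witnessing that $i$ is good is admissible. Conversely, the least admissible path is leading. If it ends in $\overline{p_j}$ with $j<i$, this follows from the third rule, and otherwise its sibling is admissible too.

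Every source-sink path of $H_i$, appended to $p_0,\dots,p_i$ and cut at the first clash, gives an admissible path. Every admissible path arises in this way: if it does not yet end in a sink, continue along the contraposition of its initial part to $\overline{p_i}$. Depth-first search finds the lexicographically least source-sink path in linear time, and cutting it gives the least admissible path. With $i=0$, and $Z_0$ the set of all out-neighbours of $x$, this also finds the first output.

*Finding the largest good level.* Level $i$ is good iff $H_i$ has an arc from the source to a sink, or

$$Z_i\text{ reaches }\overline{Z_{\le i}}\text{ in }G_i.\tag{†}$$

The first condition is checked for all levels in one scan of the arcs. For (†) we treat two ranges of levels separately: $b\le i\le r-1$ with $s:=r-1$, and $0\le i<b$ with $s:=b$.

If $i<s$ is in the range and $Z_i$ reaches $p_s$ in $G_i$, then (†) holds. In the first range this is because $p_{r-1}\in\overline{Z_b}$. In the second range, $p_b$ reaches $\overline{p_b}$ in $G_i$, and contraposition leads on to $\overline{Z_i}$.

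Within a range, compute the following three levels.

1. The largest $h<s$ such that $Z_h$ reaches $p_s$ in $G_h$. If there is none, let $h$ be one less than the start of the range.
2. The largest $i>h$ such that $Z_i$ reaches $\overline{Z_{\le h}}$ in $G_i$.
3. The largest $i>h$ such that $Z_i$ reaches $\overline{Z_{\le i}}$ in $G_s$.

In Steps 1 and 2 the target set is fixed, and $G_i$ grows as $i$ decreases. So one backward search, resumed after each insertion of vertices, suffices for each step. For Step 3, backward searches for $j=0,1,\dots$, which skip labelled vertices, label each vertex of $G_s$ with the least $j$ such that it reaches $\overline{Z_j}$. All this takes linear time.

Each level found satisfies (†). Conversely, let $i>h$ satisfy (†) by a path ending in $\overline{Z_j}$. If $j\le h$, then $i$ qualifies in Step 2. Otherwise the path contains no $p_l$ with $i<l\le s$, since then $Z_i$ would reach $p_s$ in $G_i$. It contains no such $\overline{p_l}$ either, since by contraposition $Z_j$ would then reach $p_s$ in $G_j$. Both would contradict the maximality of $h$. So the path lies in $G_s$, and $i$ qualifies in Step 3. Thus we find the largest good level, or learn that there is none.

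*All unit-clauses.* A unit-clause $\{y\}$ lies in some MUS iff $y$ reaches $\overline y$ [8, Corollary 6.5]. Because of the arc $(\overline y,y)$, this means that $y$ and $\overline y$ share a strongly connected component. So one linear-time computation of the components finds the least unit-clause lying in an MUS. We enumerate its MUSs, delete it, and repeat. Apart from the formula, only the current path is kept between outputs. ∎

This answers [8, Question 7.5].

## 7 Summary and Outlook

Every MUS of a 2-CNF is determined by the lighter MUSs and logarithmically many further bits. This gives the enumeration of all MUSs by weight in incremental polynomial time. For MUSs with a unit-clause, the pathlex order can be followed with linear delay.

We have not tried to optimise the exponent in Theorem 5.1, and we do not obtain polynomial delay or polynomial space there.

**Question 7.1.** Can all MUSs of a 2-CNF be enumerated with polynomial delay, in any order?

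**Question 7.2.** Can the $m$ smallest MUSs be listed in time polynomial in $m$ and the input size, using space polynomial in the input size alone?
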